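\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{remark}{\bf Remark}
\newtheorem{assumption}{\bf Assumption}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ii}{\mathbf{i}}

\title{Saturated tracking control of an underactuated ship: a short proof under a corrected condition on the reference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper gives a short stability proof for the saturated tracking controller that Laghrouche, Harmouche and Chitour proposed, in a 2013 preprint, for an underactuated ship with three degrees of freedom. Their theorem asserts global asymptotic stability (GAS) when the reference heading has no finite limit. That statement is false: a heading that grows like $\ln t$ gives a counterexample. We prove the theorem for exactly those references for which it is true. For bounded reference inputs, and under gain inequalities that cover every vessel and gain admitted in the original statement, the closed loop is GAS if and only if the low-pass filtered reference yaw rate is not square integrable. Sufficiency takes three short lemmas based on elementary differential inequalities. Under the same boundedness and gain assumptions, the original hypothesis on the heading becomes sufficient if the position term of the controller is switched on and off by a schedule built from the reference.
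\end{abstract}

\section{Introduction}
A ship driven only by a surge force and a yaw moment cannot push itself sideways. It has to turn in order to remove a lateral position error, so a controller that simply copies the heading of a reference vessel relies on that vessel turning enough. Here we determine how much turning is enough for one such controller, designed for the standard surge, sway and yaw model \cite{Fossen}.

Jiang \cite{Jiang} obtained global tracking by a Lyapunov design when the reference yaw rate is persistently exciting. Lefeber, Pettersen and Nijmeijer \cite{LPN} worked under a hypothesis of the same kind, and treated the yaw errors and the remaining errors as a cascade. Do, Jiang and Pan \cite{DJP} covered further references, including straight lines. Ma \cite{Ma} handled non-diagonal models using coordinates that combine position and velocity errors. More recently, Wang and Lor\'ia \cite{WL} analysed a partly saturated controller by a small-gain argument, again under persistent excitation. Laghrouche, Harmouche and Chitour \cite{LHC} proposed a saturated controller and claimed, in their Theorem~1, that it gives GAS as soon as the reference heading has no finite limit. Everything we say about this work concerns the arXiv text; we have not examined the journal version \cite{HLC}.

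In this paper, we show that the claim of \cite{LHC} is false as stated, and we give a short proof of its sharp form. For bounded reference inputs, and with the same controller and gains, GAS holds if and only if
\[
t\mapsto\int_0^t \mathrm{e}^{-(t-s)}r_{re}(s)\,ds \quad\text{is not square integrable,}
\]
where $r_{re}$ is the reference yaw rate. Two observations reduce the six lemmas of \cite{LHC} to three. First, the amount clipped off by the saturation of the surge velocity feedback decays exponentially. It can be treated as a perturbation from the initial time, so no exit from saturation has to be established, and Lyapunov stability follows from the same estimate. Second, if the position error does not vanish, one computation in polar coordinates writes $r_{re}$ as $\dot f+h$ with $f,h\in L^2$. This replaces the successive convergence arguments for the individual errors. The proof uses no cascade theorem, no invariance principle and no Barbalat lemma.

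The controller, the Lyapunov function for the yaw errors and the variable $W$ below are taken from \cite{LHC}, and the cascade viewpoint is that of \cite{LPN}. In earth-fixed axes, the linear part of the equation for $W$ is a gradient flow $\dot X=-\phi\phi^TX$. Such flows were studied without persistent excitation by Barabanov and Ortega \cite{BO} and Praly \cite{Praly}. Polar coordinates are a standard tool for them, see Chitour, Mason and Prandi \cite{CMP}, and our function $f$ is a normalized form of the cross term used in strict Lyapunov functions, as in \cite{WL}. We know of no earlier statement of the criterion above.

Sections II and III recall the model and set up the problem. Section IV contains the short proof. Section V shows that the criterion is necessary, and that a switched gain recovers the class of references intended in \cite{LHC}. The counterexample is in Section VI, and Section VII concludes.

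\section{Vessel Model}
We recall the model of \cite{LHC} and its normalized form.

\subsection{Physical Model}
Heave, roll, pitch and environmental forces are ignored, and the inertia and damping matrices are diagonal, with positive entries $m_i$ and $d_i$. The position $(x,y)$, the heading $\psi$ and the surge, sway and yaw velocities $u,v,r$ obey
\begin{equation}
\begin{aligned}
\dot x&=u\cos\psi-v\sin\psi, & \dot y&=u\sin\psi+v\cos\psi, & \dot\psi&=r,\\
\dot u&=vr/c-au+\bar\tau_1, & \dot v&=-cur-bv, & \dot r&=\kappa uv-dr+\bar\tau_2,
\end{aligned}
\end{equation}
where $\bar\tau_1,\bar\tau_2$ are the inputs, $a=d_1/m_1$, $b=d_2/m_2$, $c=m_1/m_2$, $d=d_3/m_3$ and $\kappa=(m_1-m_2)/m_3$. Section II of \cite{LHC} takes $\kappa>0$, which means $c>1$. We allow $\kappa$ to be any real number.

\subsection{Model for control}
Fix $\rho>0$. Multiply time by $d$, and divide $u,v,r,\bar\tau_1,\bar\tau_2$ by $d\rho$, $dc\rho$, $d$, $\rho d^2$, $d^2$ respectively. With $p=(x,y)^T$, $\nu=(u,v)^T$ and $\ii=(1,0)^T$, the model becomes
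\begin{equation}\label{S}
(S)\qquad
\dot p=R_\psi D_\rho\nu,\qquad
\dot\nu=-D\nu-rA_1\nu+\tau_1\ii,\qquad
\dot\psi=r,\qquad
\dot r=\beta uv-r+\tau_2 .
\end{equation}
Here $R_\psi$ is the rotation by the angle $\psi$, the matrix $A_1=R_{\pi/2}$ is skew-symmetric, $D_\rho=\operatorname{diag}(\rho,c\rho)$, and $D=\operatorname{diag}(a_1,b_1)$ with $a_1=a/d$, $b_1=b/d$. The value of the constant $\beta$ will play no role.

\section{Problem Formulation}
The reference is a solution of $(S)$ on $[0,\infty)$, whose states and inputs carry the subscript $re$.

\begin{assumption}\label{A}
The reference inputs $\tau_{1,re}$ and $\tau_{2,re}$ are measurable and bounded.
\end{assumption}

Since $\frac{d}{dt}|\nu_{re}|\le-\min(a_1,b_1)|\nu_{re}|+|\tau_{1,re}|$, the velocity $\nu_{re}$ is bounded. By the last equation of \eqref{S}, so are $r_{re}$ and $\dot r_{re}$. Here and below, $|\cdot|$ is the Euclidean norm and differential inequalities hold almost everywhere. Zeros of a norm cause no difficulty, because at such points its derivative vanishes whenever it exists.

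Define the filtered yaw rate $\eta$ by
\begin{equation}\label{eta}
\dot\eta=-\eta+r_{re},\qquad \eta(0)=0 .
\end{equation}
We write $g\in L^2$ if $g$ is square integrable on some half-line $[T,\infty)$. By Young's convolution inequality,
\begin{equation}\label{young}
\dot g+g\in L^2\quad\Longrightarrow\quad g\in L^2 .
\end{equation}
We shall compare two conditions on the reference:
\[
\textbf{(E)}\quad \eta\notin L^2;\qquad\qquad
\textbf{(N)}\quad \psi_{re}(t)\text{ has no finite limit as }t\to\infty .
\]
Theorem 1 of \cite{LHC} assumes (N). It also assumes prescribed bounds on the inputs and linear velocities of both vessels, and an inequality C1 between the two input bounds. Of these further hypotheses, we need only Assumption~\ref{A}.

The tracking error $e=(e_p,e_\nu,e_\psi,e_r)$ is given by
\begin{gather*}
e_p=(e_x,e_y)^T=R_{-\psi_{re}}(p-p_{re}),\qquad e_\nu=(e_u,e_v)^T=\nu-\nu_{re},\\
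e_\psi=\psi-\psi_{re},\qquad e_r=r-r_{re}.
\end{gather*}
Take as new inputs $w_1=\tau_1-\tau_{1,re}$ and $w_2=\tau_2-\tau_{2,re}+\beta(uv-u_{re}v_{re})$. With $\nu=\nu_{re}+e_\nu$, differentiation gives\footnote{Equation (9) of \cite{LHC} omits a factor $D_\rho$ in the term $(R_{e_\psi}-I)D_\rho e_\nu$ and has the opposite sign for $e_rA_1e_\nu$. The arguments below apply equally to the system as printed there.}
\begin{equation}\label{Se}
(S_e)\quad\left\{
\begin{aligned}
\dot e_p&=-r_{re}A_1e_p+D_\rho e_\nu+(R_{e_\psi}-I)D_\rho\nu,\\
\dot e_\nu&=-r_{re}A_1e_\nu-De_\nu-e_rA_1\nu+w_1\ii,\\
\dot e_\psi&=e_r,\qquad \dot e_r=-e_r+w_2 .
\end{aligned}\right.
\end{equation}
We call the closed loop GAS if $e=0$ is Lyapunov stable and every solution, from every initial time $t_0\ge0$, tends to $0$.

\section{Controller design}
Let $\sigma(s)=s/\max(1,|s|)$. The controller of \cite{LHC} is
\begin{equation}\label{ctrl}
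w_1=-U_1\sigma\Big(\frac{\xi e_u}{U_1}\Big)-\rho\sigma_1,\qquad
w_2=-U_2\sigma\Big(\frac{k_1e_\psi+(k_2-1)e_r}{U_2}\Big),
\end{equation}
where
\[
\sigma_1=\sigma(MW_1),\qquad W=(W_1,W_2)^T=e_p+e_\nu/\mu .
\]
Thus $|w_1|\le U_1+\rho$ and $|w_2|\le U_2$. As in \cite{LHC}, these inputs are applied to $(S_e)$ without further clipping. We can now state the corrected theorem.

\begin{theorem}\label{T1}
Let Assumption~\ref{A} hold and set $m=\min(a_1,b_1,b_1/c)$. Suppose that $\rho,U_1,U_2,M>0$ and
\begin{equation}\label{gains}
k_1>k_2-1>0,\qquad a_1+\xi=\mu\rho,\qquad b_1=\mu c\rho,\qquad U_1\ge\frac{|\xi|\rho}{m}.
\end{equation}
Then the origin of $(S_e)$ under the controller \eqref{ctrl} is uniformly stable. If moreover {\rm(E)} holds, it is GAS.
\end{theorem}

\begin{remark}\label{R1}
The two equalities give $\xi=b_1/c-a_1$. In place of our last inequality, \cite{LHC} requires $U_1>|\xi|\rho/\min(a_1,b_1/c)$ and $a_1>U_1+\rho$. Its hypothesis $\kappa>0$ gives $m=\min(a_1,b_1/c)$, so \eqref{gains} covers every vessel and every choice of gains admitted there. The two minima also agree when $a_1\le b_1$, as for the ship simulated in \cite{LHC}, which has $c<1$. They differ only when both $c<1$ and $b_1<a_1$.
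\end{remark}

\noindent\textbf{Proof of Theorem~\ref{T1}.}

Solutions exist for all $t\ge t_0$. Indeed, the yaw equations are globally Lipschitz, and once they are solved, so are the others on bounded time intervals.

Fix $K>0$ and a solution with $\delta:=|e(t_0)|\le K$. The letters $C,\lambda$ denote positive constants that may change from line to line. They depend on $K$, the parameters and the reference, but not on $t_0$ or the solution. The symbol $\E$ stands for any scalar or vector function such that
\[
|\E(t)|\le C\delta\,\mathrm{e}^{-\lambda(t-t_0)},\qquad t\ge t_0 .
\]
We start with the yaw errors, which evolve independently of the others.

\begin{lemma}\label{L1}
One has $(e_\psi,e_r)=\E$.
\end{lemma}

\begin{proof}
Put $z=k_1e_\psi+(k_2-1)e_r$, $\sigma_2(z)=U_2\sigma(z/U_2)$ and $\alpha=k_1-k_2+1>0$. Then $\dot e_r=-e_r-\sigma_2(z)$ and $\dot z=\alpha e_r-(k_2-1)\sigma_2(z)$, so
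\[
V=\frac\alpha2e_r^2+\int_0^z\sigma_2(s)\,ds
\qquad\text{satisfies}\qquad
\dot V=-\alpha e_r^2-(k_2-1)\sigma_2(z)^2 .
\]
As $V$ is proper and nonincreasing, $|z|\le C$, and $\sigma_2(z)/z$ stays between two positive constants. Hence $V$ and $-\dot V$ are both bounded above and below by positive multiples of $e_\psi^2+e_r^2$. This gives $\dot V\le-\lambda V$ and the claim.
\end{proof}

The next lemma reduces the problem to a planar system.

\begin{lemma}\label{L2}
One has
\begin{align}
|e_\nu(t)|&\le\rho\int_{t_0}^t\mathrm{e}^{-m(t-s)}|\sigma_1(s)|\,ds+\E,\label{vel}\\
\dot W&=-r_{re}A_1W-\frac\rho\mu\,\sigma_1\ii+\E.\label{W}
\end{align}
\end{lemma}

\begin{proof}
We have $U_1\sigma(\xi e_u/U_1)=\gamma\xi e_u$ for some $\gamma(t)\in(0,1]$. The total surge damping $a_1+\gamma\xi$ lies between $a_1$ and $a_1+\xi=b_1/c$, so it is at least $m$. Take the scalar product of the second equation of \eqref{Se} with $e_\nu$. Since $e_\nu^TA_1e_\nu=0$, we get
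\[
\frac{d}{dt}|e_\nu|\le-m|e_\nu|+\rho|\sigma_1|+|\nu_{re}|\,|e_r| .
\]
Integration and Lemma~\ref{L1} give \eqref{vel}.

In particular $|e_\nu|\le\rho/m+\E$. Therefore $|\nu|\le C$ and, by \eqref{gains}, $|\xi e_u|\le U_1+\E$. The clipped amount $q=\xi e_u-U_1\sigma(\xi e_u/U_1)$ has modulus $\max(0,|\xi e_u|-U_1)$, so $q=\E$. Finally, $\mu D_\rho-D=\operatorname{diag}(\xi,0)$, and \eqref{Se} yields
\begin{equation}\label{Wexact}
\dot W=-r_{re}A_1W-\frac\rho\mu\,\sigma_1\ii
+\Big[\frac q\mu\,\ii+(R_{e_\psi}-I)D_\rho\nu-\frac{e_r}{\mu}A_1\nu\Big].
\end{equation}
The bracket has norm at most $C(|q|+|e_\psi|+|e_r|)$, which proves \eqref{W}.
\end{proof}

Since $W_1\sigma_1\ge0$, equation \eqref{W} gives $\frac{d}{dt}|W|\le|\E|$. Thus $|W(t)|+\int_t^\infty|\E|$ is nonincreasing, so $|W|\le C\delta$ and $|W|$ has a limit $\ell\ge0$. Inserting $|\sigma_1|\le M|W|$ in \eqref{vel} gives $|e_\nu|\le C\delta$. As $e_p=W-e_\nu/\mu$, we obtain $|e|\le C\delta$, which proves uniform stability. In the same way, $\ell=0$ implies $e_\nu\to0$ and then $e\to0$. It remains to exclude $\ell>0$.

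\begin{lemma}\label{L3}
If $\ell>0$, then $\eta\in L^2$.
\end{lemma}

\begin{proof}
For large $t$ we have $|W|\ge\ell/2$, and we write $W=|W|(\sin\theta,\cos\theta)^T$ with $\theta$ continuous. Also $\frac\rho\mu\sigma_1=kW_1$, where $k(t)=\rho M/(\mu\max(1,M|W_1|))$ stays between two positive constants. With the constants in $\E$ now depending on $\ell$, equation \eqref{W} reads
\begin{equation}\label{polar}
\frac{d}{dt}\ln|W|=-k\sin^2\theta+\E,\qquad
\dot\theta=r_{re}-k\sin\theta\cos\theta+\E .
\end{equation}
Since $\ln|W|$ converges, the first equation gives $\sin\theta\in L^2$. The second then gives $r_{re}-\dot\theta\in L^2$. Hence $f=\sin\theta\cos\theta$ belongs to $L^2$, and so does
\[
h:=r_{re}-\dot f=(r_{re}-\dot\theta)\cos2\theta+2r_{re}\sin^2\theta .
\]
By \eqref{eta}, the function $g=\eta-f$ satisfies $\dot g+g=h-f\in L^2$. By \eqref{young}, $\eta=f+g\in L^2$.
\end{proof}

Under (E) we therefore have $\ell=0$, and Theorem~\ref{T1} is proved.\hfill$\blacksquare$

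\begin{remark}\label{R2}
Condition (E) matters only for $e_y$. If $\ell>0$, then $\sin\theta$ is Lipschitz and in $L^2$, so it tends to $0$. Hence $W_1\to0$, and $e_\nu\to0$ by \eqref{vel}. With or without (E), the errors $e_x,e_u,e_v,e_\psi,e_r$ thus tend to $0$, and $|e_y|\to\ell$.
\end{remark}

\section{Tracking without Condition (E)}
The proof of Theorem~\ref{T1} does not depend on this section. We first show that no reference satisfying Assumption~\ref{A} can be added to that theorem.

\begin{theorem}\label{T2}
Let Assumption~\ref{A} hold, and let the controller and gains be as in Theorem~\ref{T1}. If {\rm(E)} fails, there are solutions with arbitrarily small $e(0)$ along which $|e_y|$ tends to a positive limit. Hence the closed loop is GAS if and only if {\rm(E)} holds.
\end{theorem}

\begin{proof}
Let $k=\rho M/\mu$. If $\dot\theta=r_{re}-\frac k2\sin2\theta$ on $[0,\infty)$, then
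\begin{equation}\label{Wstar}
W^*(t)=\exp\Big(-k\int_0^t\sin^2\theta\Big)\,(\sin\theta(t),\cos\theta(t))^T
\end{equation}
solves the linear equation
\begin{equation}\label{lin}
\dot W=-r_{re}A_1W-kW_1\ii .
\end{equation}
We look for such a $\theta$ with $\sin\theta\in L^2$. Choose $T$ with $(1+k)^2\int_T^\infty\eta^2\le k/2$, and take the solution with $\theta(T)=\eta(T)$. The function $\varphi=\theta-\eta$ satisfies
\[
\dot\varphi=\eta-\frac k2\sin(2\varphi+2\eta)=-\frac k2\sin2\varphi+\zeta,
\qquad |\zeta|\le(1+k)|\eta| .
\]
Therefore $\frac{d}{dt}\sin^2\varphi\le-\frac k4\sin^22\varphi+\zeta^2/k$. Since $\varphi(T)=0$,
\[
\sin^2\varphi(t)+\frac k4\int_T^t\sin^22\varphi\le\frac12,\qquad t\ge T .
\]
Thus $\sin2\varphi\in L^2$ and $\cos^2\varphi\ge1/2$ on $[T,\infty)$, so $\sin\varphi\in L^2$. As $|\sin\theta|\le|\sin\varphi|+|\eta|$, we get $\sin\theta\in L^2$, and $|W^*|$ has a positive limit.

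Now start $(S_e)$ from $e_p(0)=\varepsilon W^*(0)$, with all other errors zero. The yaw errors remain zero. For small $\varepsilon>0$, stability gives $|\xi e_u|\le U_1$ and $M|W_1|\le1$ at all times. Then \eqref{Wexact} reduces to \eqref{lin}, so $W=\varepsilon W^*$ and $\ell>0$. Remark~\ref{R2} completes the proof.
\end{proof}

One may prefer to keep hypothesis (N) and to change the controller. It is enough to turn off the position feedback while waiting for the heading to move. This is in the spirit of the generalized excitation conditions of \cite{BO,Praly}, which allow time windows of unequal lengths.

Suppose that (N) holds. By the Cauchy criterion and continuity, there is $\Delta\in(0,\pi)$ such that every $t$ is followed by some $t'>t$ with $|\psi_{re}(t')-\psi_{re}(t)|=\Delta$. Let $s_0=0$, and let $s_{j+1}$ be the first such time after $s_j$. Let $\chi$ be the indicator function of the union of the intervals
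\[
I_j=\big[s_j,\min(s_j+1,s_{j+1})\big).
\]
Their lengths lie between $\min(1,\Delta/\sup|r_{re}|)$ and $1$. In particular $s_j\to\infty$.

\begin{theorem}\label{T3}
Let Assumption~\ref{A} and {\rm(N)} hold, let the gains be as in Theorem~\ref{T1}, and construct $\chi$ from the reference as above. Then the controller \eqref{ctrl} with $\sigma_1=\chi(t)\,\sigma(MW_1)$ makes $(S_e)$ GAS.
\end{theorem}

\begin{proof}
Before Lemma~\ref{L3}, the estimates used only $|\sigma_1|\le\min(1,M|W|)$ and $W_1\sigma_1\ge0$. So the origin is stable, and we need only exclude $\ell>0$. In that case \eqref{polar} holds with $\chi k$ in place of $k$. Its first equation gives $\int_{I_j}\sin^2\theta\to0$. Since $\theta$ is Lipschitz and the lengths of the $I_j$ are bounded below, $\varepsilon_j:=\sup_{I_j}|\sin\theta|\to0$. Integrating the second equation over $[s_j,s_{j+1}]$ gives
\[
\theta(s_{j+1})-\theta(s_j)=\pm\Delta+O(\varepsilon_j)+\int_{s_j}^{s_{j+1}}\E=\pm\Delta+o(1).
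\]
The sine of the left side has modulus at most $\varepsilon_j+\varepsilon_{j+1}$, which tends to $0$. This contradicts $\sin\Delta>0$.
\end{proof}

\section{Examples}
Throughout this section the controller is the original one, with gains as in Theorem~\ref{T1}. Given a bounded $\tau_{1,re}$, every bounded Lipschitz function $r_{re}$ is the yaw rate of a reference satisfying Assumption~\ref{A}: take $\tau_{2,re}=\dot r_{re}+r_{re}-\beta u_{re}v_{re}$.

\medskip
\noindent\emph{1) A counterexample to Theorem 1 of \cite{LHC}.} For $r_0>0$, let the reference turn on the spot:
\[
\nu_{re}=0,\qquad \tau_{1,re}=0,\qquad \psi_{re}=r_0\ln(1+t),\qquad
r_{re}=\frac{r_0}{1+t},\qquad \tau_{2,re}=\frac{r_0t}{(1+t)^2}.
\]
Condition (N) holds. However $r_{re}\in L^2$, so $\eta\in L^2$ by \eqref{young}. By Theorem~\ref{T2} and Remark~\ref{R1}, the origin is not even locally attractive, for any gains admitted in \cite{LHC}. For small $r_0$ and $e(0)$, stability keeps the inputs and velocities of both vessels below any prescribed positive bounds, in particular bounds satisfying C1. All hypotheses of that theorem are therefore met.

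For given gains, the failure can also be seen in closed form. Take $k=\rho M/\mu$, $\theta=r_0/(1+t)$ and $r_{re}=\dot\theta+\frac k2\sin2\theta$. Then $\psi_{re}\sim kr_0\ln t$, while \eqref{Wstar} does not tend to $0$.

The faulty step is in Lemma~6 of \cite{LHC}. The feedback term in $\dot W$ is estimated there by the integrable quantity $W_1\sigma(MW_1)$. That term is in fact a constant multiple of $\sigma(MW_1)$, which is square integrable but need not be integrable.

\medskip
\noindent\emph{2) Yaw rates that do not tend to zero.} The functions $\eta$ and $\dot\eta$ are Lipschitz. So $\eta\in L^2$ would imply $\eta\to0$, then $\dot\eta\to0$, and then $r_{re}\to0$. Hence GAS holds whenever $r_{re}\not\to0$. This includes steady turns and all persistently exciting yaw rates.

\medskip
\noindent\emph{3) Power laws.} Let $r_{re}=r_0(1+t)^{-n}$ with $r_0>0$ and $n>0$ real. The function $g=r_{re}-\eta$ satisfies $\dot g+g=\dot r_{re}\in L^2$, so $g\in L^2$. Hence GAS holds exactly for $n\le1/2$, whereas (N) holds exactly for $n\le1$.

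\medskip
\noindent\emph{4) A convergent heading.} Let $\eta=r_0\sin t/\sqrt{1+t}$ with $r_0>0$, and $r_{re}=\dot\eta+\eta$. Then (E) holds and the closed loop is GAS, although $\psi_{re}(t)=\psi_{re}(0)+\eta(t)+\int_0^t\eta$ converges. Thus (N) is neither sufficient nor necessary.

\section{Conclusion}
For bounded reference inputs and gains satisfying \eqref{gains}, the controller of \cite{LHC} achieves global asymptotic tracking precisely when the filtered reference yaw rate is not square integrable. Sufficiency follows from a yaw estimate, a velocity estimate and one computation in polar coordinates. The original hypothesis, that the heading has no finite limit, does not suffice for this controller. It does suffice, under the same assumptions, once the position feedback is switched as in Theorem~\ref{T3}.

\end{document}
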